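\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\HH}{\mathbb{H}}

\begin{document}
\title{Partial Nomination Sampling with Informative Ties: Estimating the Distribution Function under an Unknown Discrimination Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In partial nomination sampling, a ranker reports how many units in a set of size $m\ge2$ are tied for the lowest rank, and one of these units is measured. The existing estimators of the cumulative distribution function (CDF) treat the number of ties as independent of the values in the set, although units are usually tied because their values are close. We ask what can be learned about a continuous CDF when the ranking is perfect but the ties depend on the values. If the ties are unrestricted, the CDF is not identifiable. It is identifiable if a unit is tied with the minimum exactly when it does not exceed a fixed nondecreasing function of the minimum, even though this threshold function is unknown. The existing estimators can be inconsistent in this model. We construct a recursive estimator, free of tuning parameters, which satisfies an inequality of Dvoretzky--Kiefer--Wolfowitz type below every fixed quantile, uniformly over all continuous populations and all threshold functions. It is asymptotically normal under an additional condition, which holds for a constant threshold width and a population supported on an interval. If the width is constant and the population is unbounded below, its large-sample efficiency relative to simple random sampling tends to $m$ in the lower tail, as for a ranker who never declares a tie.
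\end{abstract}

\section{Introduction}

Many studies concern only one tail of a population, and the measurement that decides whether a unit belongs to that tail is expensive. Bone mineral density is a typical example. A physician can look at a small group of patients and send the one who appears to have the weakest bones for a scan. If two patients are very different, the choice is easy. If they are nearly alike, the physician cannot separate them and declares a tie. The occurrence of a tie therefore says something about the values of patients who are never measured, and the estimation procedure has to allow for this.

Measuring only the extreme unit of each set is known as nomination sampling (NS). It goes back to \citet{Willemain}, and estimation of the cumulative distribution function (CDF) from such data was studied by \citet{Boyles}. NS is an unbalanced form of ranked set sampling (RSS), for which \citet{Duembgen} give functional limit theorems for the main CDF estimators when there are no ties. \citet{Ozturk} allowed the ranker in RSS to form unordered subsets, and \citet{Frey} proposed recording ties as they arise; see also \citet{ZW}. In the last two papers, rounding and closeness of the perceived values serve as mechanisms for generating ties in simulations.

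\citet{Akbari} brought ties into NS. In their partial nomination sampling (PNS) design, one of the units tied for the lowest rank is measured and the size of the tie is recorded. They call the ranking perfect if the tied units are the smallest ones in the set, and they derive moment-based (MB) and maximum likelihood (ML) estimators of the CDF. The derivation takes a unit chosen from a tie of size $r$ to be an equal mixture of the first $r$ order statistics. This is correct when the tie size is fixed in advance or independent of the values, but it does not follow from perfect ranking. To our knowledge, it has not been asked whether a PNS sample determines the CDF when the ties depend on the values.

We show that perfect ranking alone does not determine it (Theorem \ref{t:non}). We then consider a ranker with a just noticeable difference, as in the semiorders of \citet{Luce}. The difference is unknown and may vary along the scale, subject only to a monotonicity condition. No data on it are collected directly, since two units of the same set are never both measured. Our main result, Theorem \ref{t:main}, is that a continuous CDF is nevertheless identifiable, and can be estimated below any fixed quantile at the rate $n^{-1/2}$, uniformly over all such rankers. No smoothness is needed and no logarithmic factor is lost. The estimator comes from the equality case of Young's inequality for a monotone function and its inverse. A related uniqueness result is that of \citet{Janson}, who shows that a limit of semiorders is determined by the distribution of the proportion of predecessors of a randomly chosen element. In our problem the observed element is selected by the ranker, and the population from which it comes is the unknown.

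Section \ref{s:design} describes the design and the tie mechanisms. Section \ref{s:est} develops the estimator, its error bounds and its limit distribution. Section \ref{s:comp} compares it with the MB and ML estimators and with simple random sampling (SRS). Section \ref{s:end} contains some concluding remarks.

\section{Sampling design and tie mechanisms}\label{s:design}

We treat nomination of minima; maxima are handled by changing signs. Fix the set size $m\ge2$ and write $k=m-1$. A set consists of independent values $X_1,\dots,X_m$ with a continuous CDF $F$. A \emph{perfect ranker} chooses a number $R\in\{1,\dots,m\}$, by any possibly randomized rule depending on the ordered values, and nominates the $R$ smallest units. One of them is selected uniformly at random and its value $Y$ is measured. The PNS sample consists of $n$ independent copies $(Y_i,R_i)$ of $(Y,R)$. The ties are called \emph{noninformative} if $R$ is independent of the values.

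A \emph{threshold ranker} is a perfect ranker for whom
\begin{equation}\label{e:model}
R=\#\{j:X_j\le\tau(\min\nolimits_iX_i)\},
\end{equation}
where $\tau:\mathbb R\to(-\infty,\infty]$ is nondecreasing and $\tau(x)\ge x$. Nothing else is assumed about $\tau$. Some examples are as follows.
\begin{enumerate}
\item $\tau(x)=x$ gives NS, and $\tau\equiv\infty$ gives SRS.
\item $\tau(x)=x+c$ describes a ranker who cannot detect differences of at most $c$.
\item If the line is divided into grades and $\tau(x)$ is the upper end of the grade of $x$, the ranker sees only rounded values.
\end{enumerate}
More generally, write $x\prec y$ if the ranker can tell that $x$ is below $y$. Suppose that $x\prec y$ implies $x<y$, and that $x'\le x\prec y\le y'$ implies $x'\prec y'$. If the ranker ties those units that cannot be told apart from the lowest one, as the PNS design prescribes, then \eqref{e:model} holds almost surely with $\tau(x)=\inf\{y:x\prec y\}$.

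The estimators below depend on the measured values only through their order and their position relative to the argument $t$. Writing $X_j=F^{-1}(U_j)$ with uniform $U_j$, we may therefore assume in all calculations that $F(t)=t$ on $[0,1]$. On this quantile scale the threshold is $\theta(u)=F(\tau(F^{-1}(u)))$. We take its right-continuous version on $[0,1]$, with $\theta(1)=1$, which does not change the distribution of the data. Put $\ell(v)=\min\{u\in[0,1]:\theta(u)\ge v\}$. Both functions are nondecreasing, $\ell(u)\le u\le\theta(u)$, and
\begin{equation}\label{e:galois}
v\le\theta(u)\iff\ell(v)\le u .
\end{equation}
Their iterates are denoted by $\theta^j$ and $\ell^j$. The number $\theta_0=\theta(0)$ is the fraction of the population that the ranker cannot distinguish from its lowest members. In Example 2, $\theta_0=0$ if the population is unbounded below.

\section{CDF estimation under informative ties}\label{s:est}

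\subsection{Perfect ranking is not sufficient}

We first show that the tie mechanism has to be restricted.

\begin{thm}\label{t:non}
(a) Let $F$ be continuous and let the ties be noninformative, with $\PP(R=1)>0$ and $\PP(R=m)>0$. There are a continuous CDF $\tilde F$ and a perfect ranker which give the same distribution of $(Y,R)$, although $\tilde F(t)\ne F(t)$ whenever $0<F(t)<1$.

(b) For $m=2$, $F$ is not identifiable if the threshold function is drawn afresh for each set, independently of the values, from an unknown distribution.
\end{thm}

\begin{proof}
Let $F$ be uniform and put $\mu_r(x)=\PP(R=r\mid X=x)$ for $x\in[0,1]^m$. Suppose that $\mu_1$ and $\mu_m$ are bounded away from zero, as they are in (a). For small $c>0$, the function $S_c(t)=(1-t)(1+ct^m)^{1/m}$ is a survival function on $[0,1]$, and its density $f_c$ tends to $1$ in $C^1$ as $c\to0$. Define
\[
\tilde\mu_m=\mu_m+c\prod_i(2x_i-1),\qquad
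\tilde\mu_1=\mu_1+\prod_if_c(x_i)-1-c\prod_i(2x_i-1),
\]
and $\tilde\mu_r=\mu_r$ otherwise. For small $c$ these symmetric functions are nonnegative, and their sum is $\prod_if_c(x_i)$. They are thus the joint density of $(X,R)$ for a perfect ranker in the population $\tilde F=1-S_c$.

When $R=m$, $Y$ is a random coordinate, and all one-dimensional marginals of $\tilde\mu_m-\mu_m$ vanish. When $R=1$, $Y$ is the minimum, and
\[
\int_{(t,1]^m}(\tilde\mu_1-\mu_1)\,dx=S_c(t)^m-(1-t)^m-ct^m(1-t)^m=0 .
\]
So the distribution of $(Y,R)$ is unchanged, which proves (a).

For (b), apply the construction to $\mu_2(x,y)=3/4-|x-y|/2$. For small $c\ge0$, the tie probability $\pi_c(x,y)=\tilde\mu_2(x,y)/(f_c(x)f_c(y))$ is increasing in $x$ and decreasing in $y$ on $\{x\le y\}$. It is therefore produced by the nondecreasing random threshold $\tau(x)=\sup(\{x\}\cup\{y\in[x,1]:\pi_c(x,y)\ge U\})$, where $U$ is uniform.
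\end{proof}

\subsection{A recursive approach}

For the rest of Section \ref{s:est}, the ranker is a threshold ranker. We use the two statistics
\[
\hat A(t)=\frac1{mn}\sum_{i=1}^nR_i\,\I(Y_i\le t),\qquad
\hat B(t)=\frac1{mn}\sum_{i=1}^n\I(R_i=1,\,Y_i\le t).
\]
The factor $R_i$ undoes the random choice among the nominated units, in the manner of \citet{HT}. A unit with value $v$ is nominated if all other units are at least $\ell(v)$, and it is the only nominee if they all exceed $\theta(v)$. Hence the expectations of $\hat A$ and $\hat B$ are
\begin{equation}\label{e:AB}
A(t)=\int_0^t(1-\ell(v))^k\,dv,\qquad B(t)=\int_0^t(1-\theta(v))^k\,dv .
\end{equation}
Put $S=1-F$, $Z=S^k$, and
\[
P(t)=k\int_0^tS^{k-1}dA,\qquad Q(t)=k\int_0^tS^{k-1}dB,\qquad
\Gamma(s,t)=1-Q(s)-P(t)-Z(s)Z(t).
\]
The following form of Young's inequality eliminates the threshold.

\begin{lem}\label{l:young}
For $0\le s\le t<1$ we have $\Gamma(s,t)\ge0$, with equality at $s=\ell(t)$. If $\ell$ is continuous at $t$, equality holds for no other $s$.
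\end{lem}

\begin{proof}
Let $V,V'$ be independent with density $kS^{k-1}$, and hence survival function $Z$. By \eqref{e:galois} and \eqref{e:AB}, the numbers $Q(s)$, $P(t)$ and $Z(s)Z(t)$ are the probabilities of the disjoint events
\[
\{V\le s,\ V'>\theta(V)\},\qquad\{V'\le t,\ V'\le\theta(V)\},\qquad\{V>s,\ V'>t\}.
\]
Taking the complement of their union gives
\[
\Gamma(s,t)=\PP(V>s,\ \theta(V)<V'\le t)+\PP(V\le s,\ t<V'\le\theta(V)).
\]
Both terms vanish at $s=\ell(t)$, by \eqref{e:galois}. If $s<\ell(t)$, the first term is positive because $\theta<t$ on $(s,\ell(t))$. If $s>\ell(t)$ and $\ell$ is continuous at $t$, choose $t'>t$ with $\ell(t')<s$. The second event then contains $\{\ell(t')<V\le s,\ t<V'\le t'\}$.
\end{proof}

Thus $Z(t)=\min_{s\le t}\{1-Q(s)-P(t)\}/Z(s)$. This equation does not contain the threshold, and its right side involves $F$ only up to $t$. We solve its empirical version from left to right.

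Let $Y_{(1)}<\dots<Y_{(n)}$ be the ordered measurements and let $R_{[j]}$ be the tie size attached to $Y_{(j)}$. Write $\varphi(s,h)=s^k-(s-h)_+^k$. Start from $z_0=1$ and $P_0=Q_0=0$, and for $j=1,\dots,n$ compute
\begin{equation}\label{e:rec}
\begin{aligned}
P_j&=P_{j-1}+\varphi\bigl(z_{j-1}^{1/k},\,R_{[j]}/(mn)\bigr),\qquad
Q_j=Q_{j-1}+\I(R_{[j]}=1)(P_j-P_{j-1}),\\
z_j&=\min\Bigl\{\sqrt{(1-Q_j-P_j)_+},\ \min_{0\le i<j}\frac{(1-Q_i-P_j)_+}{z_i}\Bigr\}.
\end{aligned}
\end{equation}
If some $z_j$ is zero, all three sequences are kept constant afterwards. With $Y_{(0)}=-\infty$ and $Y_{(n+1)}=\infty$, the estimator is
\[
\hat F(t)=1-z_j^{1/k}\qquad\text{for }Y_{(j)}\le t<Y_{(j+1)} .
\]
Since $P_j$ and $Q_j$ are nondecreasing, $\hat F$ is nondecreasing with values in $[0,1]$. It requires $O(n^2)$ operations, and it is the empirical CDF if all $R_i$ equal $m$.

Let $\hat Z,\hat P,\hat Q$ be the step functions with values $z_j,P_j,Q_j$, and define $\hat\Gamma$ from them as $\Gamma$ was defined. By construction, whenever $\hat Z(t)>0$,
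\begin{equation}\label{e:hat}
\hat\Gamma(s,t)\ge0\ \text{ for all }s\le t,\qquad
\hat\Gamma(\hat\ell(t),t)=0\ \text{ for some }\hat\ell(t)\in\{0,Y_1,\dots,Y_n\}\cap[0,t].
\end{equation}

\subsection{Finite sample error bounds}

Fix $p\in(0,1)$. In this subsection, $C$ and the constants in $O(\cdot)$ depend only on $m$ and $p$, and may change from line to line.

The recursion passes the error at $\ell(t)$ on to $t$ without damping it, and the number of such steps is unbounded as the threshold becomes narrow. Two facts prevent the errors from building up. First, they alternate in sign, so the noise common to $\hat A$ and $\hat B$ cancels. Second, the remaining noise comes only from sets with ties, and these are rare where the steps are short. Lemmas \ref{l:stab} and \ref{l:noise} make these facts precise.

For a function $f$, write $|f|_t=\sup_{[0,t]}|f|$ and
\[
[f]_t=\sup\sum_i|f(v_i)-f(\ell(v_i))|,
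\]
where the supremum is over finite families of disjoint intervals $(\ell(v_i),v_i]$ with $v_i\le t$. This seminorm is at most the total variation of $f$ on $[0,t]$. Define
\[
\xi_P(t)=k\int_0^tS^{k-1}d(\hat A-A),\qquad
\xi_Q(t)=k\int_0^tS^{k-1}d(\hat B-B),\qquad\xi=\xi_P-\xi_Q,
\]
and $N(t)=|\xi_P|_t+|\xi_Q|_t+[\xi]_t$.

\begin{lem}\label{l:stab}
For every sample with distinct measurements in $(0,1)$ and every $t\le p$,
\begin{align}
|\hat F-F|_t&\le CN(t),\label{e:stab}\\
|\hat F(t)-F(t)-\xi_P(t)/k|&\le C\bigl\{N(t)(t+N(t))+|\xi|_t+[\xi]_t\bigr\}.\label{e:fine}
\end{align}
\end{lem}

\begin{proof}
\emph{Step 1: an alternating chain.} Suppose that $\hat Z(t)>0$. On $[0,t]$ put
\[
M=\frac{\hat Z+Z}2,\quad\delta=\frac{\hat Z-Z}M,\quad w=M^{-2},\quad
e_P=\hat P-P,\quad e_Q=\hat Q-Q,\quad W=e_P-e_Q,
\]
and let $\varepsilon=|e_P|_t+|e_Q|_t$. The function $w$ is nondecreasing and $1\le w\le4(1-p)^{-2k}$. For $s\le v\le t$, expanding the products gives
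\begin{equation}\label{e:D}
D(s,v):=\frac{(\Gamma-\hat\Gamma)(s,v)}{M(s)M(v)}=\delta(s)+\delta(v)+\Phi(s,v),
\end{equation}
where $\Phi(s,v)=\sqrt{w(s)w(v)}\,\{e_Q(s)+e_P(v)\}$. By Lemma \ref{l:young} and \eqref{e:hat},
\begin{equation}\label{e:sign}
D(\ell(v),v)\le0\le D(\hat\ell(v),v).
\end{equation}
Let $a=\delta+we_P$ and $b=\delta+we_Q$. Since $w(s)\le\sqrt{w(s)w(v)}\le w(v)$ and $e_Q(s)+e_P(v)=e_P(s)+e_Q(v)+W(v)-W(s)$, we have
\begin{align}
|D(s,v)-b(s)-a(v)|&\le\varepsilon\{w(v)-w(s)\},\label{e:ba}\\
|D(s,v)-a(s)-b(v)|&\le\varepsilon\{w(v)-w(s)\}+w(t)|W(v)-W(s)|.\label{e:ab}
\end{align}

Start at any $t_0\le t$ and set $t_{2j+1}=\ell(t_{2j})$ and $t_{2j+2}=\hat\ell(t_{2j+1})$. Apply \eqref{e:ab} to the first of these moves and \eqref{e:ba} to the second. With \eqref{e:sign}, this yields
\begin{equation}\label{e:two}
b(t_{2j})-b(t_{2j+2})\le\varepsilon\{w(t_{2j})-w(t_{2j+2})\}+w(t)|W(t_{2j})-W(\ell(t_{2j}))|.
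\end{equation}
The sequence is nonincreasing and $\hat\ell$ has finite range, so it is eventually equal to a point $x$ with $\ell(x)=\hat\ell(x)=x$. There $a(x)+b(x)=D(x,x)=0$, and so $b(x)=-w(x)W(x)/2$. The intervals $(\ell(t_{2j}),t_{2j}]$ are disjoint. Summing \eqref{e:two} therefore gives
\[
b(t_0)\le\varepsilon\{w(t)-1\}+w(t)\{[W]_t+|W|_t/2\}\qquad\text{for all }t_0\le t .
\]
Now $a(t)=b(t)+w(t)W(t)$, while $a(t)\ge-b(\hat\ell(t))-\varepsilon\{w(t)-1\}$ by \eqref{e:sign} and \eqref{e:ba}. Hence
\begin{equation}\label{e:a}
|a(t)|\le2\varepsilon\{w(t)-1\}+2w(t)\{[W]_t+|W|_t\}.
\end{equation}
Since $|\hat F-F|\le(1-p)^{1-k}|\hat Z-Z|\le C|\delta|$, it follows that
\begin{equation}\label{e:crude}
|\hat F(t)-F(t)|\le C(\varepsilon+[W]_t).
\end{equation}

\emph{Step 2: proof of \eqref{e:stab}.} An observation in $[0,t]$ causes a jump of $\xi_P$ of size at least $k(1-p)^{k-1}/(mn)$. Therefore
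\begin{equation}\label{e:jump}
1/n\le CN(t)\qquad\text{if }\hat A(t)>0 .
\end{equation}
Write $\rho_P=e_P-\xi_P=\hat P-k\int_0^{\cdot}S^{k-1}d\hat A$, and similarly $\rho_Q=e_Q-\xi_Q$. These are step functions vanishing at $0$. For $s,h\in[0,1]$ and $\sigma\in[1-p,1]$ we have $|\varphi(s,h)-k\sigma^{k-1}h|\le Ch(|s-\sigma|+h)$. So the total variation of either function on an interval $I\subset[0,p]$ is at most
\begin{equation}\label{e:rho}
C\int_I\bigl\{|\hat F(v-)-F(v)|+1/n\bigr\}\,d\hat A(v).
\end{equation}
Combining \eqref{e:crude}--\eqref{e:rho}, we obtain
\[
|\hat F(u)-F(u)|\le CN(t)+C\int_{(0,u]}|\hat F(v-)-F(v)|\,d\hat A(v)
\]
for all $u\le t$ with $\hat Z(u)>0$. As $\hat A\le1$, the discrete Gronwall inequality gives $|\hat F(u)-F(u)|\le CN(t)$ at all these points.

It remains to consider $\hat Z(t)=0$. Let $Y_{(j)}\le t$ be the first zero of $\hat Z$. Then $P_j+Q_j\ge1$. Each increment of $P_j+Q_j$ is at most $k/n$, because $R+\I(R=1)\le m$. Thus $z_{j-1}^2\le1-P_{j-1}-Q_{j-1}\le k/n$. The bound already proved to the left of $Y_{(j)}$, together with \eqref{e:jump}, gives
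\[
(1-p)^{2k}\le Z(Y_{(j)})^2\le k/n+CN(t)\le CN(t).
\]
So $N(t)$ is bounded away from zero. Both \eqref{e:stab} and \eqref{e:fine} then hold because their left sides are bounded.

\emph{Step 3: proof of \eqref{e:fine} when $\hat Z(t)>0$.} Write $N=N(t)$ and $\eta=N(t+N)$. By \eqref{e:stab}, both $w(t)-1$ and $1/M(t)-1$ are $O(t+N)$, and $\hat Z(t)-Z(t)=-k\{\hat F(t)-F(t)\}+O(\eta)$. Also $\hat A(t)\le C\int_0^tS^{k-1}d\hat A\le C(t+N)$. By \eqref{e:jump} and \eqref{e:rho}, the total variations of $\rho_P$ and $\rho_Q$ on $[0,t]$ are at most $CN\hat A(t)$, which is both $O(N)$ and $O(\eta)$. Consequently $\varepsilon=O(N)$,
\[
a(t)=-k\{\hat F(t)-F(t)\}+\xi_P(t)+O(\eta),\qquad
[W]_t+|W|_t\le[\xi]_t+|\xi|_t+O(\eta).
\]
Substitution in \eqref{e:a} completes the proof.
\end{proof}

We need two standard inequalities. Let $h$ be bounded, let $J$ be an interval, and let $\zeta(v)$ be the sample mean of $h(Y,R)\I(Y\in J,Y\le v)$ minus its expectation. Symmetrization \citep[Lemma 2.3.1]{VW}, followed by Doob's $L^2$ inequality conditionally on the data, gives
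\begin{equation}\label{e:max}
\E\sup_v\zeta(v)^2\le\frac{16}n\,\E\{h(Y,R)^2\I(Y\in J)\}.
\end{equation}
The inequality of \citet{McDiarmid} states that if a statistic $T$ changes by at most $c/n$ when one of $n$ independent observations is replaced, then $\PP(T>\E T+x)\le\exp(-2nx^2/c^2)$ for $x>0$.

\begin{lem}\label{l:noise}
For each $u\le p$ there is a random variable $\Omega(u)\ge|\xi|_u+[\xi]_u$ which changes by at most $C/n$ when one observation is replaced, and which satisfies $\E\,\Omega(u)^2\le Cu\,\theta(u)/n$.
\end{lem}

\begin{proof}
We use a covering argument of Vitali type. Call a nonempty interval $(\ell(v),v]$ with $v\le u$ a tie interval. If two tie intervals with right ends $v'<v$ are disjoint, then $v'\le\ell(v)$. Fix a maximal family of disjoint tie intervals $I_i=(\ell(x_i),x_i]$. It is countable and does not depend on the data. Put
\[
J_i=[\ell^2(x_i),\ \theta(x_i)\wedge u],\qquad K_i=[\ell^3(x_i),\ \theta^2(x_i)\wedge\theta(u)]\supset J_i .
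\]

By maximality, every tie interval $(\ell(v),v]$ meets some $I_i$. Then $v>\ell(x_i)$ and $\ell(v)<x_i$, so $[\ell(v),v]\subset J_i$ by \eqref{e:galois}. In a disjoint family of tie intervals, at most two members meet a given $I_i$. Indeed, those with $v\ge x_i$ contain $x_i$, and two with $\ell(x_i)<v'<v<x_i$ would give the contradiction $v'\le\ell(v)\le\ell(x_i)$. We can therefore take
\[
\Omega(u)=|\xi|_u+2\sum_i\omega_i,\qquad\omega_i=\sup_{v,v'\in J_i}|\xi(v)-\xi(v')| .
\]

Next we show that no point lies in more than ten of the $K_i$. An interval $[\ell(v),v]$ contains at most two of the $x_i$, since three of them, $x<x'<x''\le v$, satisfy $x<x'\le\ell(x'')\le\ell(v)$. The same holds for $[v,\theta(v)]$, which is contained in $[\ell(\theta(v)),\theta(v)]$. If $v\in K_i$, then $x_i\in[\ell^2(v),\theta^3(v)]$ by \eqref{e:galois}, and this is a union of five intervals of these two kinds. The claim follows, and it implies that the lengths satisfy
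\[
\sum_i|J_i|\le10u,\qquad\sum_i|K_i|\le10\,\theta(u).
\]
Replacing an observation changes $\xi$ by two steps of height at most $k/n$, each of which affects at most ten of the $\omega_i$. So $\Omega(u)$ changes by at most $C/n$.

Finally, $\xi(v)$ is the centered sample mean of $h\,\I(Y\le v)$ with $h=(k/m)S(Y)^{k-1}R\,\I(R\ge2)$. By \eqref{e:AB},
\[
\E\{h^2\I(Y\in J)\}\le k^2\int_Jd(A-B)\le k^3\int_J\{\theta(v)-\ell(v)\}\,dv .
\]
For $v\in J_i$ we have $[\ell(v),\theta(v)]\subset K_i$. Thus \eqref{e:max} gives $\E\omega_i^2\le C|J_i||K_i|/n$, and also $\E|\xi|_u^2\le Cu\,\theta(u)/n$. By the Minkowski and Cauchy--Schwarz inequalities,
\[
\Bigl\{\E\Bigl(\sum_i\omega_i\Bigr)^2\Bigr\}^{1/2}\le\frac C{\sqrt n}\sum_i\sqrt{|J_i||K_i|}\le C\sqrt{\frac{u\,\theta(u)}n}.\qedhere
\]
\end{proof}

We can now prove the main result. Its second inequality is an analogue of that of \citet{DKW}.

\begin{thm}\label{t:main}
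For every $m\ge2$ and $p\in(0,1)$ there is a constant $C$ such that, for every continuous $F$, every threshold ranker and every $n\ge1$,
\begin{align}
\E\sup_{t:F(t)\le u}\{\hat F(t)-F(t)\}^2&\le\frac{Cu}n\qquad(0<u\le p),\label{e:mse}\\
\PP\Bigl(\sqrt n\sup_{t:F(t)\le p}|\hat F(t)-F(t)|>x\Bigr)&\le Ce^{-x^2/C}\qquad(x>0).\label{e:dkw}
\end{align}
In particular, $\sup_{t\in\mathbb R}|\hat F(t)-F(t)|\to0$ almost surely, and within the threshold model the distribution of $(Y,R)$ determines both $F$ and $\theta$.
\end{thm}

\begin{proof}
Let $N^*(u)=|\xi_P|_u+|\xi_Q|_u+\Omega(u)\ge N(u)$. By \eqref{e:max} and $R^2\le mR$, the second moments of $|\xi_P|_u$ and $|\xi_Q|_u$ are at most $16k^2A(u)/n\le16k^2u/n$. With Lemma \ref{l:noise} and McDiarmid's inequality, we get
\begin{equation}\label{e:N}
\E N^*(u)^2\le Cu/n,\qquad\PP(\sqrt nN^*(u)>x)\le Ce^{-x^2/C}.
\end{equation}
Now \eqref{e:mse} and \eqref{e:dkw} follow from \eqref{e:stab}. The Borel--Cantelli lemma gives almost sure uniform convergence on each set $\{F\le p\}$, and monotonicity extends it to $\mathbb R$. Since $\hat F$ is computed from the data alone, their distribution determines $F$. It then determines $\theta$ through \eqref{e:AB}.
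\end{proof}

For $u\ge1/n$, the order $u/n$ in \eqref{e:mse} could not be improved even if all $mn$ units were measured. To see this, compare the uniform density with the density that equals $1+h$ on $[0,u/2]$, $1-h$ on $(u/2,u]$ and $1$ on $(u,1]$, where $h=(4mnu)^{-1/2}$. The chi-square divergence between the two samples is at most $e^{1/4}-1$, so they cannot be distinguished with small error probability. The squared difference of the two CDFs at $u/2$ is $u/(16mn)$.

\subsection{Asymptotic normality}

For the limit distribution we assume that
\begin{equation}\label{e:reg}
\ell\text{ is continuous at every point of }[0,p],\qquad\ell(t)<t\text{ for }0<t\le p .
\end{equation}
This holds for every $p<1$ if $\tau(x)=x+c$ with $c>0$ and the support of $F$ is an interval, because then $\ell(t)=F(F^{-1}(t)-c)$. It generally fails for rounding.

Let $\HH$ be the centered Gaussian process on $[0,p]$ with the same covariance function as
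\[
t\mapsto m^{-1}S(Y)^{k-1}\{R\,\I(Y\le t)+\I(R=1,\,Y\le\ell(t))\}.
\]
Let $\mathcal C_0$ be the space of continuous functions on $[0,p]$ that vanish at $0$. For bounded measurable $g$, define
\[
Lg(t)=Z(t)Z(\ell(t))\Bigl\{\frac{g(t)}{S(t)}+\frac{g(\ell(t))}{S(\ell(t))}\Bigr\}+Tg(t),
\]
where
\[
Tg(t)=(k-1)\Bigl\{\int_0^tS^{k-2}g\,dA+\int_0^{\ell(t)}S^{k-2}g\,dB\Bigr\}.
\]

\begin{thm}\label{t:clt}
For a threshold ranker satisfying \eqref{e:reg}, the process $G_n=\sqrt n(\hat F-F)$, on the quantile scale, converges weakly in the supremum norm on $[0,p]$ to a centered Gaussian process $\GG$. This process is the unique solution in $\mathcal C_0$ of $L\GG=\HH$. For $m=2$,
\[
\GG(t)=(1-t)\sum_{j=0}^\infty\frac{(-1)^j\,\HH(\ell^j(t))}{\{1-\ell^j(t)\}\{1-\ell^{j+1}(t)\}} .
\]
\end{thm}

\begin{proof}
We use the notation of Lemma \ref{l:stab} on the event $\hat Z(p)>0$, whose probability tends to one. All $o_p$ terms are uniform in their arguments. By Donsker's theorem, $\sqrt n(\xi_P,\xi_Q)$ converges to a Gaussian process with continuous paths. Hence $\HH_n=\sqrt n(\xi_P+\xi_Q\circ\ell)/k$ converges to $\HH$. By \eqref{e:rho} and Theorem \ref{t:main}, the variations of $\sqrt n\rho_P$ and $\sqrt n\rho_Q$ on intervals $I$ are uniformly $O_p(1)\int_Id\hat A$. Also $w=Z^{-2}+o_p(1)$. It follows that $\sqrt n\,\Phi$ is bounded in probability and asymptotically equicontinuous.

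By \eqref{e:hat}, $\Gamma(\hat\ell(t),t)=(\Gamma-\hat\Gamma)(\hat\ell(t),t)=o_p(1)$. On the compact set $\{0\le s\le t\le p\}$, the continuous function $\Gamma$ vanishes only on the graph of $\ell$, by Lemma \ref{l:young}. Therefore $|\hat\ell-\ell|_p=o_p(1)$.

\emph{Step 1: equicontinuity.} Let $h_n\to0$, and take $u_0,v_0\in[0,p]$ with $|u_0-v_0|\le h_n$. Define $u_{j+1}=\hat\ell(v_j)$ and $v_{j+1}=\ell(u_j)$. By \eqref{e:D} and \eqref{e:sign},
\[
\delta(u_j)-\delta(v_j)\le\delta(u_{j+1})-\delta(v_{j+1})+\Phi(u_{j+1},v_j)-\Phi(v_{j+1},u_j).
\]
For each fixed $j$, both $u_j$ and $v_j$ equal $\ell^j(u_0)+o_p(1)$, so the difference of the $\Phi$ terms is $o_p(n^{-1/2})$. By \eqref{e:reg}, $\ell^q(p)\to0$ as $q\to\infty$. Given $\gamma\in(0,p)$, choose $q$ with $\ell^q(p)<\gamma$ and sum over $j<q$. This gives
\[
\sqrt n\sup_{|u_0-v_0|\le h_n}|\delta(u_0)-\delta(v_0)|\le2\sqrt n\,|\delta|_\gamma+o_p(1).
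\]
The first term on the right has second moment at most $C\gamma$, by \eqref{e:mse}. Since $\gamma$ is arbitrary, $\sqrt n\,\delta$ is asymptotically equicontinuous. So is $G_n$, because $\sqrt n\,\delta=-kG_n/S+o_p(1)$.

\emph{Step 2: linearization.} We now have $D(\hat\ell(t),t)-D(\ell(t),t)=o_p(n^{-1/2})$. By \eqref{e:sign}, this forces $D(\ell(t),t)=o_p(n^{-1/2})$. A Taylor expansion of $\varphi$ gives
\[
\sqrt n\,\rho_P(t)=-k(k-1)\int_0^tS(v)^{k-2}G_n(v-)\,d\hat A(v)+o_p(1).
\]
By Step 1, $G_n$ can be approximated uniformly by step functions on a fixed fine grid, so $G_n(v-)\,d\hat A(v)$ may be replaced by $G_n(v)\,dA(v)$. The same argument applies to $\rho_Q$ and $B$. Substituting in \eqref{e:D}, we obtain $LG_n=\HH_n+o_p(1)$.

\emph{Step 3: $L$ is injective on $\mathcal C_0$.} For $g\in\mathcal C_0$ put $y=g/S$ and $\psi=y+y\circ\ell$. Since $y(\ell^j(t))\to0$,
\begin{equation}\label{e:series}
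y(t)=\sum_{j\ge0}(-1)^j\psi(\ell^j(t)).
\end{equation}
Pairing consecutive terms shows that $|y(t)|$ is at most the total variation of $\psi$ on $[0,t]$. If $Lg=0$, then $\psi=-Tg/\{Z\cdot(Z\circ\ell)\}$. The denominator is monotone and bounded away from zero, so this variation is at most $C\int_0^t|y(v)|\,dv$. Gronwall's inequality gives $g=0$.

\emph{Step 4: the limit.} By Steps 1 and 2, every subsequence of $(G_n,\HH_n)$ has a further subsequence converging to some $(\GG,\HH)$ with $\GG\in\mathcal C_0$ and $L\GG=\HH$. A continuous injection between Polish spaces has a Borel inverse on its range \citep[Theorem 15.1]{Kechris}. Hence the distribution of $\GG$ is determined by that of $\HH$, and the whole sequence converges. If $\GG'$ is an independent copy of $\GG$, then $L(\GG+\GG')/\sqrt2$ is distributed as $\HH$, so $(\GG+\GG')/\sqrt2$ is distributed as $\GG$. By \eqref{e:mse}, $\GG$ has finite second moments. The distributional identity then shows that $\GG$ is centered, and iterating it and applying the central limit theorem shows that $\GG$ is Gaussian. For $m=2$ we have $T=0$, and \eqref{e:series} gives the stated formula.
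\end{proof}

\section{Comparisons}\label{s:comp}

Since the design is meant for the lower tail, we compare the estimators as $u=F(t)$ tends to zero. For a threshold ranker, let $R_0-1$ be binomial with parameters $k$ and $\theta_0$. Given $X_1=v$, the first unit is the minimum with probability tending to one as $v\to0$, and the conditional distribution of $R$ tends to that of $R_0$. Thus, for any function $f$,
\begin{equation}\label{e:tail}
\begin{aligned}
\E\{f(R)\I(Y\le u)\}&=m\int_0^u\E\Bigl\{\frac{f(R)}R\,\I(\text{unit 1 is nominated})\Bigm|X_1=v\Bigr\}dv\\
&=mu\,\E\frac{f(R_0)}{R_0}+o(u).
\end{aligned}
\end{equation}

\subsection{Comparison with the MB and ML estimators}

Let $\BB_r(x)=r^{-1}\E\min\{\mathrm{Bin}(m,x),r\}$, which is the average of the CDFs of the first $r$ uniform order statistics. Put
\[
q_r=\frac1n\sum_i\I(R_i=r),\qquad y_r=\frac1n\sum_i\I(R_i=r,\,Y_i\le t),\qquad y=\sum_ry_r .
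\]
The estimator $F_{mb}(t)$ of \citet{Akbari} solves $\sum_rq_r\BB_r(x)=y$. Their estimator $F_{ml}(t)$ maximizes $\sum_r\{y_r\log\BB_r(x)+(q_r-y_r)\log(1-\BB_r(x))\}$ over $x\in[0,1]$.

The next theorem describes what happens when each method is used outside its own model. The MB and ML estimators can miss a small tail probability by a constant factor. The limiting relative error of $\hat F$ vanishes in the tail for every perfect ranker, including one with noninformative ties.

\begin{thm}\label{t:bias}
Let $F$ be continuous and let $u=F(t)\in(0,1)$.

(a) For a threshold ranker, put $\kappa=\E(1/R_0)/\E(1/R)$. For $z=mb$ and $z=ml$, almost surely $\limsup_n|F_z(t)-\kappa u|\le u\,r(u)$, where $r(u)$ is nonrandom and tends to zero as $u\to0$.

(b) For every perfect ranker, almost surely $\limsup_n|\hat F(t)-u|\le C_mu^2$, where $C_m$ depends only on $m$.
\end{thm}

\begin{proof}
In this proof the constants in $O(\cdot)$ depend only on $m$.

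(a) The derivative $\BB_r'(x)=(m/r)\PP\{\mathrm{Bin}(k,x)<r\}$ is nonincreasing and equals $m/r+O(x)$. By concavity,
\[
\BB_r(x)\ge x,\qquad\frac{\BB_r'(x)}{\BB_r(x)}\le\frac1x,\qquad\frac{\BB_r'(x)}{1-\BB_r(x)}\ge\frac1{1-x}.
\]
Suppose that $0<y<1$, as is eventually the case for small $u$. The ML estimate is then an interior point and solves
\[
\sum_ry_r\frac{\BB_r'(x)}{\BB_r(x)}=\sum_r(q_r-y_r)\frac{\BB_r'(x)}{1-\BB_r(x)} .
\]
The three inequalities show that $x\le y$ for both estimators. Expanding either estimating equation at zero now gives $x=y\{1+O(y)\}/(m\sum_rq_r/r)$. Almost surely, $\sum_rq_r/r\to\E(1/R)$ and $y\to\PP(Y\le t)$. The last probability is $mu\,\E(1/R_0)+o(u)$ by \eqref{e:tail}.

(b) We first show that $|\hat F(t)-\hat A(t)|=O(\hat A(t)^2)$ for every sample. We may assume that $\hat A(t)\le1/(4k)$. For $Y_{(j)}\le t$ we have $Q_j\le P_j\le k\hat A(t)\le1/4$. The term $i=0$ in \eqref{e:rec} gives $z_j\le1-P_j\le1-Q_j$. Using this bound for the denominators $z_i$, we see that every term in the minimum in \eqref{e:rec} is at least $(1-2P_j)/(1-P_j)$. Hence $z_j=1-P_j+O(P_j^2)$. The first line of \eqref{e:rec} then gives $\hat P(t)=k\hat A(t)+O(\hat A(t)^2)$, and the claim follows.

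For a perfect ranker, $\hat A(t)\to m^{-1}\E\min(K,R)$ almost surely, where $K\sim\mathrm{Bin}(m,u)$ is the number of units in the set that do not exceed $t$. Since $\I(K\ge1)\le\min(K,R)\le K$, this limit lies between $u-ku^2/2$ and $u$.
\end{proof}

If $\kappa\ne1$, the MB and ML estimators are inconsistent at every sufficiently low quantile. When $\theta_0=0$, $\kappa$ is the harmonic mean of the tie size, which exceeds one as soon as ties occur with positive probability. For example, take $m=2$, a normal population, and a ranker who cannot detect differences below one standard deviation. Then $\PP(R=2)\approx0.52$ and $\kappa\approx1.35$. Far in the lower tail, these two estimators overstate the prevalence by about $35\%$ in large samples, although the ranking is perfect.

\subsection{Comparison with SRS}

For $u=F(t)$, the efficiency of $\hat F$ relative to the empirical CDF of an SRS with the same number of measurements is
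\[
RE_n(u)=\frac{u(1-u)/n}{\E\{\hat F(t)-F(t)\}^2}.
\]
The following result does not require \eqref{e:reg}.

\begin{thm}\label{t:re}
For every continuous $F$ and every threshold ranker,
\[
\lim_{u\downarrow0}\liminf_{n\to\infty}RE_n(u)=\lim_{u\downarrow0}\limsup_{n\to\infty}RE_n(u)=\frac m{1+(m-1)\theta_0}.
\]
\end{thm}

\begin{proof}
Let $u\le1/2$. By \eqref{e:tail} with $f(r)=r^2$,
\[
\sigma^2(u):=n\operatorname{Var}\{\xi_P(u)/k\}=m^{-2}\operatorname{Var}\{S(Y)^{k-1}R\,\I(Y\le u)\}=\frac{1+k\theta_0}m\,u+o(u).
\]
It suffices to show that the lower and upper limits of $\E G_n(u)^2$ are $\sigma^2(u)+o(u)$.

Suppose that $\theta_0=0$. By \eqref{e:N}, $n\E N^*(u)^2\le Cu$ and $n\E N^*(u)^4\to0$. Thus \eqref{e:fine} and Lemma \ref{l:noise} give
\[
\limsup_n\E\{G_n(u)-\sqrt n\,\xi_P(u)/k\}^2\le C\{u^3+u\,\theta(u)\}=o(u),
\]
as required.

Suppose that $\theta_0>0$ and $u<\theta_0$. Since $\ell=0$ on $[0,\theta_0]$, Theorem \ref{t:clt} applies on $[0,u]$. By \eqref{e:dkw}, $G_n(u)^2$ is uniformly integrable, so $\E G_n(u)^2\to\E\GG(u)^2$. The limit equation reads
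\[
S(u)^{k-1}\GG(u)+(k-1)\int_0^uS(v)^{k-2}\GG(v)\,dv=\HH(u),
\]
and $\operatorname{Var}\HH(u)=\sigma^2(u)$. Hence $|\GG(u)-\HH(u)|\le Cu|\GG|_u$. The second moment of this bound is $O(u^3)$ by \eqref{e:mse}, which completes the proof.
\end{proof}

The limit exceeds one unless the ranker ties all units. It equals $m$ whenever $\theta_0=0$, for instance for a normal population and a constant threshold of any width. In this iterated limit, $n$ measurements are then as precise as an SRS of size $mn$.

\subsection{A numerical example}

The hypothetical sample in Table 1 of \citet{Akbari} has $n=10$ and $m=5$. Only one measurement, $0.542$, is below the osteoporosis cutoff $0.56$, and it comes from a set without a tie. One step of \eqref{e:rec} gives $P_1=Q_1=1-0.98^4\approx0.0776$ and $z_1\approx\min(0.9191,\,0.9224)$, so that $\hat F(0.56)\approx0.0209$. The values reported there are $F_{mb}(0.56)=0.0352$ and $F_{ml}(0.56)=0.0357$. They are about $1.7$ times as large, and the harmonic mean of the ten tie sizes is $1.68$. Such a small sample cannot show which estimate is better, but it shows how much the assumed tie mechanism matters.

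\section{Concluding remarks}\label{s:end}

Whether a perfectly ranked PNS sample determines the population depends on how the ties arise. With arbitrary ties it does not. With a fixed monotone threshold it does, and the recursion \eqref{e:rec} attains the optimal order of error below every fixed quantile without knowledge of the threshold.

The results have several limitations. The threshold acts on the variable of interest, so the bias caused by ranking with a weakly correlated covariate is not removed. Theorem \ref{t:non}(b) shows, for $m=2$, that the threshold cannot simply be allowed to vary at random between sets, although the tail bound in Theorem \ref{t:bias}(b) still applies. Ties that are extended through chains of close units differ from \eqref{e:model} when $m\ge3$, and for them also only Theorem \ref{t:bias}(b) has been proved. The constants in Theorem \ref{t:main} have not been optimized and are not intended for constructing confidence bands.

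Two questions remain open within the threshold model. One is the limit distribution when \eqref{e:reg} fails, as it does for rounding beyond the first grade. The other is efficiency away from the tail: for $m\ge3$, the estimator uses only two linear combinations of the $m$ observable functions $\PP(R=r,\,Y\le t)$, and the others might be used to improve it or to test the model.

\end{document}
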